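# The Value of Revenue Peaks in Fair Feature-Based Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a monopolist who must price $K$ market segments under the $\alpha$-fairness constraints of Das et al. The seller knows only the *peak* of each revenue function, that is, the monopoly price and the revenue it earns. We measure the factor lost against a seller who obeys the same constraints but knows the valuation distributions. For discrete valuations, the best guarantee over all markets with $K$ segments is $K$. For concave revenue functions on a common bounded support, we give the best guarantee in closed form for every metric, every $\alpha$ and every vector of monopoly prices, in the worst case over the revenue functions. It is at most $4/3$ and is attained by an asymmetric least-squares program, whereas the existing peak-based algorithm can lose a factor approaching $2$. Finally, for monotone hazard rate valuations, the best guarantee over all finite markets is an explicit constant, $2.176\ldots$. All lower bounds hold for randomized rules.

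## 1 Introduction

A seller who has practiced price discrimination for some time has a good idea of the best price in each segment and of the revenue it brings. The same seller may know little about demand at other prices. This gap becomes costly when a regulator requires similar consumers to face similar prices, since compliance moves prices away from the only points at which demand is known.

Das et al. [7] formalize such a requirement as $\alpha$-fairness. They study its cost, the ratio of optimal unconstrained revenue to fair revenue. For concave revenue functions, they bound this ratio by $2/(1+\delta)$. Here $\delta\in[0,1]$ is the smallest price gap allowed between two segments, as a fraction of the price range. Their algorithm attains the bound from the peaks of the revenue functions alone, and their discussion describes the peaks as sufficient statistics for optimal fair pricing.

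Their bound combines two losses, one caused by fairness and the other by not knowing the rest of each curve. Only the second can be recovered by collecting data. We therefore ask: *what fraction of the optimal fair revenue can be secured from the peaks alone, and by which prices?*

**Our Contributions.** We call the ratio of optimal fair revenue to the revenue of a peak-based rule the *cost of information* (CoI). We begin with discrete valuations, where the best guarantee is the number of segments (Section 4).

Next, we consider concave revenue functions on a common support, scaled to $[0,1]$ (Section 5). Fix the distances $d_{ij}$, the parameter $\alpha$ and the monopoly prices $\hat p_i$. In the worst case over revenue functions with these monopoly prices, the fraction that can be secured is exactly

$$1-\max_{i,j}\frac{(\hat p_i-\hat p_j-\alpha d_{ij})_+}{\big(\sqrt{\hat p_i}+\sqrt{1-\hat p_j}\big)^2}\ \ge\ \frac{3+\delta}{4}.$$

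A quadratic program, Area-FFP, attains this fraction and retains the cost-of-fairness bound of [7]. Its CoI is at most $4/(3+\delta)$, while the worst-case CoI of the algorithm in [7] is $2/(1+\delta)$. We also obtain the exact guarantee when the peak revenues are known only up to a factor $\kappa$.

Finally, we treat monotone hazard rate (MHR) valuations, for which the cost of fairness is unbounded (Section 6). The best guarantee on CoI over all finite markets is nevertheless a constant:

$$\Gamma=2+e^{1/4}\Big(1-\int_1^\infty e^{1-s-1/(4s)}\,ds\Big)=2.176\ldots \tag{1}$$

## 2 Related Work

The closest work is that of Das et al. [7], whose fairness notion is a Lipschitz condition in the spirit of Dwork et al. [9]. They extend the result of Bergemann et al. [3] that a uniform price earns half of the discriminatory revenue under concavity and common support. Both papers bound a concave curve below by a triangle, an idea also used in [8], and we use the same triangles. Their benchmark is unconstrained pricing. To our knowledge, the resulting bounds were the best available on CoI, even for uniform pricing ($\alpha=0$).

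With full information, Alon et al. [2] give algorithms for pricing with bounded differences between neighbors in a network. With unknown demand, [5, 6] learn fair prices by repeated experimentation, and [10] studies fairness in demand estimation. Our seller makes one decision from one point per segment.

Comparing a seller to a fully informed one is standard in robust pricing. Allouah et al. [1] do so for one market and one observed sale probability. In their setting, knowing that the observed price is optimal would settle the problem. Here the difficulty comes from the constraints between segments. The truncated and shifted exponential distributions of Section 6 are extremal in their work as well. Guan and Mišić [11] show that randomization does not improve worst-case revenue under concavity, and Theorem 5 exhibits the same phenomenon.

We also borrow three standard tools: asymmetric squared loss [14], Lipschitz envelopes [13], and random scaling of a price vector (see, e.g., [4]).

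## 3 Preliminaries

A monopolist sells one product in unlimited supply to $K\ge2$ segments. Segment $i$ holds a fraction $\beta_i>0$ of the consumers, whose valuations $v$ are nonnegative. We write $x_+=\max\{x,0\}$.

| Notation | Description |
|---|---|
| $d_{ij}$, $\alpha\ge 0$ | Metric on the segments, fairness parameter |
| $Q_i(p)=\Pr_i[v\ge p]$ | Sale probability in segment $i$ |
| $\pi_i(p)=pQ_i(p)$ | Revenue function of segment $i$ |
| $\Pi(\mathbf p)=\sum_i\beta_i\pi_i(p_i)$ | Total revenue |
| $(\hat p_i,\hat\pi_i)$ | Peak of $\pi_i$: a maximizer and the maximum $\hat\pi_i>0$ |
| $\mathbf p^\star$ | Optimal fair feature-based pricing (FFP) |

### 3.1 Peak-based Pricing Model

**Definition 1 ($\alpha$-fairness [7]).** A price vector $\mathbf p$ is *fair* if $|p_i-p_j|\le\alpha d_{ij}$ for all $i,j$. Its cost of fairness is $\mathrm{CoF}=\Pi(\hat{\mathbf p})/\Pi(\mathbf p)$.

**Definition 2 (Cost of Information).** A *peak-based rule* maps $d$, $\alpha$, $\beta$ and the $K$ peaks to a fair vector $\mathbf p$, or to a lottery over fair vectors. Its cost of information in a market is

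$$\mathrm{CoI}=\frac{\Pi(\mathbf p^\star)}{\mathbb E\,\Pi(\mathbf p)}.$$

The rule *guarantees* $c$ on a family of markets if $\mathrm{CoI}\le c$ in each of them.

Our lower bounds use finitely many *scenarios*, which are markets that give the rule the same input. Suppose every fair vector earns at most $R$ on average over the scenarios, while the fair optimum is at least $R'$ in each. Then no rule, even a randomized one, guarantees less than $R'/R$. Since only ratios matter, segment masses need not sum to one. We may also place distinct segments at distance zero, by taking $\zeta\to0$ in the following lemma.

**Lemma 1.** *Let $d$ be a pseudometric, let $\zeta>0$, and define the metric $d'_{ij}=d_{ij}+\zeta$ for $i\ne j$. Every $d$-fair vector is $d'$-fair. For every $d'$-fair $\mathbf p$, there is a $d$-fair $\mathbf p'$ with $\Pi(\mathbf p)\le\Pi(\mathbf p')+\alpha\zeta$ in all scenarios.*

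*Proof.* The first claim is immediate. For the second, let $p_i'=\min_j(p_j+\alpha d_{ij})$. This vector is $d$-fair and satisfies $p_i-\alpha\zeta\le p_i'\le p_i$. Hence $\pi_i(p_i)\le p_iQ_i(p_i')\le\pi_i(p_i')+\alpha\zeta$. ∎

## 4 Peak-based FFP for Discrete Valuations

We first show that a constant guarantee requires an assumption on the shape of demand.

**Proposition 2.** *Over all markets with $K$ segments and discrete valuations, the best guarantee is $K$. This holds even with two valuations per segment.*

*Proof.* Choose $i$ maximizing $\beta_i\hat\pi_i$ and charge $\hat p_i$ to everyone. This is fair and earns at least $\Pi(\hat{\mathbf p})/K$.

For the lower bound, let all distances be zero, and let $M\ge2$ be an integer. Segment $i$ has mass $M^{-i}$. In scenario $k\in\{1,\dots,M\}$, its valuation is $y_k=M^{K+k}$ with probability $(1-1/M)M^i/y_k$, and is $M^i$ otherwise. Its peak is always $(M^i,M^i)$.

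In scenario $k$, the common price $y_k$ earns $K(1-1/M)$. Averaged over the scenarios, a common price $p$ earns at most

$$\sum_{i:\,M^i\ge p}\frac p{M^i}+\frac KM\sum_{k:\,y_k\ge p}\frac p{y_k}\le\Big(1+\frac KM\Big)\frac M{M-1}.$$

Letting $M\to\infty$ proves the claim. ∎

## 5 Peak-based FFP for Concave Revenue Functions

We measure prices net of marginal cost and scale the common support to $[0,1]$. Throughout this section, each $\pi_i$ is concave on $[0,1]$ with $\pi_i(0)=\pi_i(1)=0$, and prices lie in $[0,1]$. Write $a_i=\hat p_i$ and $b_i=1-\hat p_i$, both of which are positive. By concavity,

$$\pi_i(p)\ge L_i(p):=\hat\pi_i\big(1-\ell_i(p)\big),\qquad \ell_i(p):=\max\Big\{\frac{a_i-p}{a_i},\frac{p-a_i}{b_i}\Big\}. \tag{2}$$

We allow the peak revenues to be inexact. For a known $\kappa\ge1$, the rule receives estimates $\sigma_i$ with $\sigma_i\le\hat\pi_i\le\kappa\sigma_i$ in place of $\hat\pi_i$. Definition 2 is the case $\kappa=1$. Set $w_i=\beta_i\sigma_i$ and

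$$\varepsilon=\max_{i,j}\frac{(a_i-a_j-\alpha d_{ij})_+}{a_i+b_j+\frac2\kappa\sqrt{a_ib_j}},\qquad \eta=\Big(1-\frac1\kappa\Big)\varepsilon. \tag{3}$$

Note that $0\le\eta\le\varepsilon<1$.

### 5.1 The Area-FFP Program

Area-FFP returns any solution of the following convex program.

$$\boxed{\begin{aligned}\min_{\mathbf p\in[0,1]^K}\ &\sum_i w_i\varphi_i(p_i)\qquad\text{subject to } p_i-p_j\le\alpha d_{ij}\ \ \forall i\ne j,\\ \text{where }\ &\varphi_i(p)=\frac{(a_i-\eta a_i-p)_+^2}{2a_i}+\frac{(p-a_i-\eta b_i)_+^2}{2b_i}.\end{aligned}}$$

For $\kappa=1$, we have $\hat\pi_i\varphi_i(p)=\frac12|p-\hat p_i|\,(\hat\pi_i-L_i(p))$. This is the area of the triangle between $L_i$ and the horizontal line through the peak, taken from $\hat p_i$ to $p$. The algorithm of [7] minimizes the weighted heights of these triangles over a family of fair vectors. Area-FFP minimizes their weighted areas.

### 5.2 CoI Analysis

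**Theorem 3.** *For concave revenue functions as above, Area-FFP satisfies $\mathrm{CoI}\le1/(1-\varepsilon)$. If $\kappa=1$, it also satisfies $\Pi(\mathbf p)\ge(1-2\varepsilon)\Pi(\hat{\mathbf p})$.*

*Proof.* Let $\mathbf p$ be the output, and put $g_i=(\ell_i(p_i)-\eta)_+$. The function $\varphi_i$ is continuously differentiable on $\mathbb R$. Its derivative at $p_i$ is $-g_i$ if $p_i\le a_i$, and $g_i$ otherwise. We use the optimality conditions to split the market into pairs of segments.

*Step 1: Splitting into pairs.* Clipping prices to $[0,1]$ preserves fairness and does not increase any $\varphi_i$. So $\mathbf p$ is also optimal among all fair vectors in $\mathbb R^K$. The constraints are linear, hence there are multipliers $f_{ij}\ge0$, positive only when $p_i-p_j=\alpha d_{ij}$, such that

$$\sum_jf_{ij}-\sum_jf_{ji}=-w_i\varphi_i'(p_i)\quad\text{for all } i.$$

Choose such multipliers with the smallest sum. Suppose $f_{ij}$ and $f_{jk}$ are both positive. Then $p_i-p_k=\alpha(d_{ij}+d_{jk})\ge\alpha d_{ik}$, so $p_i-p_k=\alpha d_{ik}$. We can subtract a small amount from both multipliers and, if $i\ne k$, add it to $f_{ik}$. This lowers the sum, a contradiction.

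Call $(i,j)$ a *pair* if $f_{ij}>0$. We have shown that no segment is first in one pair and second in another. Thus every pair satisfies $p_i<a_i$, $p_j>a_j$ and $g_i,g_j>0$. Moreover, $w_kg_k$ is the sum of the multipliers of the pairs containing $k$. Consequently, for any numbers $X_1,\dots,X_K$,

$$\sum_kw_kX_k=\sum_{k:\,g_k=0}w_kX_k+\sum_{\text{pairs}}f_{ij}\Big(\frac{X_i}{g_i}+\frac{X_j}{g_j}\Big). \tag{4}$$

For a pair, the equality $p_i-p_j=\alpha d_{ij}$ and (3) give

$$a_ig_i+b_jg_j=a_i-a_j-\alpha d_{ij}-\eta(a_i+b_j)\le\frac\varepsilon\kappa\big(\sqrt{a_i}+\sqrt{b_j}\big)^2.$$

By Cauchy–Schwarz, $(\sqrt{a_i}+\sqrt{b_j})^2\le(a_ig_i+b_jg_j)(1/g_i+1/g_j)$. Therefore

$$\varepsilon\Big(\frac1{g_i}+\frac1{g_j}\Big)\ge\kappa. \tag{5}$$

*Step 2: Comparing with a fair vector.* Let $\mathbf y\in[0,1]^K$ be fair. Put

$$\rho=1-\varepsilon,\qquad u_k=\pi_k/\hat\pi_k,\qquad S_k=u_k(p_k)-\rho\,u_k(y_k).$$

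By (2) and $u_k\le1$,

$$S_k\ge\varepsilon-\ell_k(p_k)\ge\varepsilon/\kappa-g_k. \tag{6}$$

The next lemma says that a shortfall in one member of a pair forces a surplus in the other.

**Lemma 4.** *Let $(i,j)$ be a pair. If one of $S_i,S_j$ is negative, the other is at least $\varepsilon$.*

*Proof.* Suppose $S_i<0$. The function $u_i$ is concave, nonnegative, and nondecreasing on $[0,a_i]$. If $\rho y_i\le p_i$, we would have $u_i(p_i)\ge u_i(\rho y_i)\ge\rho u_i(y_i)$. So $\rho y_i>p_i$. Since $\mathbf y$ is fair,

$$\rho y_j\ge\rho y_i-\alpha d_{ij}>p_i-\alpha d_{ij}=p_j.$$

Thus $a_j<p_j<\rho y_j+\varepsilon a_j\le1$. As $u_j$ is concave and is nonincreasing on $[a_j,1]$,

$$u_j(p_j)\ge u_j(\rho y_j+\varepsilon a_j)\ge\rho u_j(y_j)+\varepsilon.$$

The case $S_j<0$ follows by the reflection $p\mapsto1-p$. ∎

*Step 3: Summing.* Let $\tau_k=\hat\pi_k/\sigma_k\in[1,\kappa]$, so that $\Pi(\mathbf p)-\rho\Pi(\mathbf y)=\sum_kw_k\tau_kS_k$. Apply (4) with $X_k=\tau_kS_k$. The terms with $g_k=0$ are nonnegative by (6), as are the terms of pairs with $S_i,S_j\ge0$. For a pair with $S_i<0$, Lemma 4, (6) and (5) give

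$$\frac{\tau_iS_i}{g_i}+\frac{\tau_jS_j}{g_j}\ge\frac{\kappa(\varepsilon/\kappa-g_i)}{g_i}+\frac\varepsilon{g_j}=\varepsilon\Big(\frac1{g_i}+\frac1{g_j}\Big)-\kappa\ge0.$$

The case $S_j<0$ is symmetric. Taking $\mathbf y=\mathbf p^\star$ proves the first claim.

If $\kappa=1$, then $g_k=\ell_k(p_k)$. Using (2), then (4) with $X_k=g_k$, then (5), and finally (4) with $X_k=1$, we obtain

$$\Pi(\hat{\mathbf p})-\Pi(\mathbf p)\le\sum_kw_kg_k=2\sum_{\text{pairs}}f_{ij}\le2\varepsilon\sum_{\text{pairs}}f_{ij}\Big(\frac1{g_i}+\frac1{g_j}\Big)\le2\varepsilon\,\Pi(\hat{\mathbf p}).\qquad∎$$

**Tightness of the CoI bound.** The bound cannot be improved for any metric or any vector of monopoly prices.

**Theorem 5.** *Fix $d$, $\alpha$, $\beta$, $\kappa$ and $\hat{\mathbf p}\in(0,1)^K$. Over all concave markets with these data and all valid estimates $\sigma$, no deterministic or randomized rule guarantees less than $1/(1-\varepsilon)$.*

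*Proof.* Assume $\varepsilon>0$ and let $(i,j)$ attain the maximum in (3), so that $a_i>a_j$. Choose estimates for which $w_i=s\sqrt{a_i}$, $w_j=s\sqrt{b_j}$, and the other weights total at most $\xi s$. Take $s$ small enough that $\kappa\sigma_k\le\min_l\min\{a_l,b_l\}$ for all $k$.

Let $T(p)=\min\{p/a_j,\,1,\,(1-p)/b_i\}$, which equals $1$ on $[a_j,a_i]$. For $k\ne i,j$, let $\pi_k=\sigma_k(1-\ell_k)$. The two scenarios are:

1. $\pi_i=\kappa\sigma_i(1-\ell_i)$ and $\pi_j=\sigma_jT$.
2. $\pi_i=\sigma_iT$ and $\pi_j=\kappa\sigma_j(1-\ell_j)$.

For each of these concave functions, $\pi(p)/p$ is nonincreasing and at most $1$. So each arises from a valuation distribution.

In scenario 1, the uniform price $a_i$ earns at least $\kappa w_i+w_j$. The rule earns at most $\kappa w_i+w_j-\kappa w_i\,\mathbb E\ell_i(p_i)+\xi s$. Scenario 2 is analogous, with the uniform price $a_j$. Up to $O(\xi)$, the fractions of optimal fair revenue lost are therefore at least

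$$\frac{a_i\,\mathbb E\ell_i(p_i)}{a_i+\sqrt{a_ib_j}/\kappa}\qquad\text{and}\qquad\frac{b_j\,\mathbb E\ell_j(p_j)}{b_j+\sqrt{a_ib_j}/\kappa}.$$

Every fair vector satisfies

$$a_i\ell_i(p_i)+b_j\ell_j(p_j)\ge(a_i-p_i)+(p_j-a_j)\ge a_i-a_j-\alpha d_{ij}.$$

Adding the numerators and the denominators shows that one of the two fractions is at least $\varepsilon$. Now let $\xi\to0$. ∎

The construction does not depend on ties or atoms. Replacing each $\pi_k$ by $\min\{p,\,1-p,\,(1-2\xi)\pi_k+\xi L_k+\xi\hat\pi_k\}$ preserves the peak, makes it unique and removes all atoms. Revenues change by a vanishing amount as $\xi\to0$.

### 5.3 Comparison with the Pivot Algorithm

Let $\delta=\min\{1,\alpha\min_{i\ne j}d_{ij}\}$, the parameter in the bound of [7].

**Corollary 6.** *Fix $d$, $\alpha$ and $\beta$. Over all concave revenue functions as above, the best guarantee is*

$$\Big(1-\frac{(1-\delta)\kappa}{2(\kappa+1)}\Big)^{-1}.$$

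*With exact peaks ($\kappa=1$), Area-FFP runs in polynomial time on rational inputs and satisfies both*

$$\mathrm{CoI}\le\frac4{3+\delta}\qquad\text{and}\qquad\mathrm{CoF}\le\frac2{1+\delta}.$$

*Proof.* We have $a_i-a_j=a_i+b_j-1\le a_ib_j\le1$. So the numerator in (3) is at most $(1-\delta)a_ib_j$, and the denominator is at least $(2+2/\kappa)a_ib_j$. Hence $\varepsilon\le(1-\delta)\kappa/(2\kappa+2)$. Equality is approached by letting $a_i\to1$ and $a_j\to0$ for two closest segments. Theorems 3 and 5 now give the bounds.

For $\kappa=1$ we have $\eta=0$. With $2K$ auxiliary variables for the positive parts, Area-FFP is a convex quadratic program with rational data. Such programs are solvable in polynomial time [12]. ∎

The algorithm OPT-LinP-FFP of [7] restricts each price to an interval around a common pivot, and chooses the pivot to maximize $\sum_i\beta_iL_i(p_i)$. Its CoI is at most its CoF, and hence at most $2/(1+\delta)$. The following example shows that it does no better.

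**Example 1.** Let $K=2$, $\alpha d_{12}=\delta<1$, $\hat{\mathbf p}=(\xi,1-\xi)$ and $w_1=(1+\xi)w_2$, with $\kappa=1$ and $\xi$ small. The unique fair maximizer of $\sum_i\beta_iL_i(p_i)$ is $(\xi,\xi+\delta)$. The pivot $\xi+\delta/2$ produces this vector, so OPT-LinP-FFP returns it. Suppose $\pi_1$ is flat between the two monopoly prices and $\pi_2=L_2$. Then the uniform price $1-\xi$ is optimal, and

$$\mathrm{CoI}=\frac{2+\xi}{1+\xi+(\xi+\delta)/(1-\xi)}\longrightarrow\frac2{1+\delta}\quad\text{as }\xi\to0.$$

## 6 Peak-based FFP for MHR Valuations

A distribution is MHR if $Q$ is log-concave on $[0,\infty)$. As in [1], an atom at the top of the support is allowed. We do not assume a common support.

Although [7] motivates concavity through MHR distributions, their revenue functions need not be concave: $pe^{-p}$ is convex for $p>2$. Their cost of fairness is unbounded already at $\alpha=0$ [3, Proposition 6]. They therefore need a separate analysis.

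### 6.1 Envelope-FFP and CoI Analysis

For a peak $(a,\hat\pi)$, let $h=\ln(a/\hat\pi)$, so that $Q(a)=e^{-h}$. Define

$$Q^-(p)=e^{-hp/a}\,\mathbf 1[p\le a],\qquad Q^+(p)=\min\{1,e^{1-h-p/a}\}.$$

**Lemma 7.** *If $Q$ is MHR with peak $(a,\hat\pi)$, then $0\le h\le1$ and $Q^-\le Q\le Q^+$. For any $a>0$ and $h\in[0,1]$, both $Q^-$ and $Q^+$ are MHR with peak $(a,ae^{-h})$.*

*Proof.* The lower bound follows from log-concavity and $Q(0)=1$. For the upper bound, take $p$ with $Q(p)>0$ and $t\in(0,1)$. Log-concavity and the optimality of $a$ give

$$t\ln\frac{Q(p)}{Q(a)}\le\ln\frac{Q(a+t(p-a))}{Q(a)}\le-\ln\Big(1+t\,\frac{p-a}a\Big).$$

Dividing by $t$ and letting $t\to0$ yields $Q(p)\le e^{1-h-p/a}$. Setting $p=0$ gives $h\le1$, and $Q(a)\le1$ gives $h\ge0$. Finally, $Q^\pm$ are log-concave, and $pQ^\pm(p)$ increases up to $a$ and is nonincreasing afterwards. ∎

*Envelope-FFP* returns a fair vector maximizing $\Pi^-(\mathbf p)=\sum_i\beta_ip_iQ_i^-(p_i)$. A maximizer exists because $\Pi^-$ is upper semicontinuous and prices may be capped at $\max_i\hat p_i$. Maximizing a lower envelope was suboptimal in Example 1, but here it gives the best possible guarantee.

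**Theorem 8.** *In every market with MHR valuations, Envelope-FFP satisfies $\mathrm{CoI}\le\Gamma$, with $\Gamma$ given by (1).*

*Proof.* Let $\nu_0$ be the probability measure on $(0,1]$ with $\nu_0((0,\theta])=e^{1-1/\theta}$. Substituting $s=1/\theta$ gives

$$\int\theta^{-1}d\nu_0=2,\qquad\Gamma=2+e^{1/4}\Big(1-\int e^{-\theta/4}d\nu_0\Big). \tag{7}$$

Let $\nu$ be $\nu_0$ plus an atom of mass $\Gamma-2$ at $\theta=1$. Then $\int\theta^{-1}d\nu=\Gamma$ and $\int e^{-\theta/4}d\nu=1$. We claim that for every segment and every $y\ge0$,

$$\int Q^-(\theta y)\,d\nu(\theta)\ge Q^+(y). \tag{8}$$

Put $z=y/a$. If $z\ge1$, the range $\theta\le1/z$ contributes at least $e^{-h}e^{1-z}=Q^+(y)$.

If $z<1$, we use the inequality $hz\le\frac14+(h+z-1)_+$. It follows from the AM–GM inequality, applied to $hz$ when $h+z\le1$, and to $(1-h)(1-z)=hz-(h+z-1)$ otherwise. Hence, for $\theta\le1$,

$$Q^-(\theta y)=e^{-\theta hz}\ge e^{-\theta/4}e^{-(h+z-1)_+}=e^{-\theta/4}Q^+(y).$$

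Integrating proves (8).

For $\theta\le1$, the vector $\theta\mathbf p^\star$ is fair. The output $\mathbf p$ therefore satisfies

$$\Gamma\,\Pi(\mathbf p)\ge\Gamma\,\Pi^-(\mathbf p)\ge\int\frac{\Pi^-(\theta\mathbf p^\star)}\theta\,d\nu\ge\sum_i\beta_ip_i^\star Q_i^+(p_i^\star)\ge\Pi(\mathbf p^\star).\qquad∎$$

### 6.2 Tightness of the CoI Bound

**Theorem 9.** *Fix $\alpha>0$. No deterministic or randomized peak-based rule guarantees less than $\Gamma$ over all finite markets with MHR valuations.*

*Proof.* By rescaling $d$, we may take $\alpha=1$. We first build a block of segments in which the two envelopes differ by a factor close to $\Gamma$. We then arrange many copies of it so that the seller cannot tell which copies to target.

*Step 1: The block.* The function $N(\theta)=1/\theta-e^{(1-\theta)/4}$ is strictly decreasing on $(0,1]$, with $N(1)=0$. For an integer $J\ge2$, the block consists of:

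- one segment with $a=2$, $h=1/2$ and mass $e^{1/4}$;
- for each $j=1,\dots,J-1$, a segment with $a=j/J$, $h=0$ and mass $N(j/J)-N((j+1)/J)$.

Let $m$ be the total mass. Let $r^\pm(z)$ be the revenue of the block at the common price $z$ when all its segments follow $Q^\pm$. For $0<z\le1$,

$$r^-(z)=z\big(e^{(1-z)/4}+N(\lceil Jz\rceil/J)\big)\le1.$$

For $1<z\le2$ we have $r^-(z)=ze^{(1-z)/4}\le z$, and for $z>2$ we have $r^-(z)=0$. All monopoly prices are at most $2$, so for every $z>0$,

$$r^-(z)\le mz,\qquad r^+(z)\le mze^{1-z/2}\le em\min\{z,8/z\}. \tag{9}$$

A segment with $h=0$ and $a\le1$ has $Q^+(1)=\nu_0((0,a])$. Summing over the segments and using dominated convergence and (7), we obtain

$$r^+(1)=e^{1/4}+\int N(\lceil J\theta\rceil/J)\,d\nu_0\ \xrightarrow{J\to\infty}\ e^{1/4}+\int N\,d\nu_0=\Gamma. \tag{10}$$

*Step 2: The market.* Fix $J$ and an integer $n\ge2$. For $k=1,\dots,n$, let

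$$T_k=\{n^j:(k-1)n^2<j\le kn^2,\ j\in\mathbb Z\}.$$

A *site* is a vector $t\in T_1\times\dots\times T_n$. Each site hosts $n$ copies of the block. In the $k$-th copy, valuations are multiplied by $t_k$ and masses are divided by $t_k$, so its revenue at price $p$ is $r^\pm(p/t_k)$.

Segments at sites $t$ and $t'$ are at distance $\|t-t'\|_\infty$, with zero distances permitted by Lemma 1. A fair pricing is thus a $1$-Lipschitz function $p(t)$ of the site.

In scenario $k$, the $k$-th copy at every site follows $Q^+$, and all other copies follow $Q^-$. By Lemma 7, the $n$ scenarios are MHR and have the same peaks. In scenario $k$, the fair pricing $p(t)=t_k$ earns at least $r^+(1)$ per site.

*Step 3: The revenue of a fixed fair pricing.* Averaged over the scenarios, a fair pricing $p$ earns at site $t$ at most

$$\sum_kr^-\big(p(t)/t_k\big)+\frac1n\sum_kr^+\big(p(t)/t_k\big). \tag{11}$$

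We have $t_{k+1}\ge nt_k\ge2t_k$. By (9) and two geometric series, the second term is at most $18em/n$.

Call a site *$k$-exceptional* if $(1+1/n)t_k<p(t)\le2t_k$. Suppose $t'$ is $k$-exceptional, and $t$ differs from it only in having a larger $k$-th coordinate. Fairness gives

$$p(t)\le2t_k'+(t_k-t_k')\le(1+1/n)t_k,$$

so $t$ is not $k$-exceptional. Each line in direction $k$ therefore has at most one $k$-exceptional site among its $n^2$ sites. Hence at most a $1/n$ fraction of all sites are exceptional for some $k$.

In the first sum of (11), consider the smallest $k$ with $p(t)\le2t_k$. If there is none, the sum is zero. The earlier terms vanish, and by (9) the later terms total at most $2m/(n-1)$. The $k$-th term is at most $2$, and it is at most $1+1/n$ unless the site is exceptional.

The average of (11) over the sites is thus at most

$$1+\frac2n+\frac{2m}{n-1}+\frac{18em}n.$$

Letting $n\to\infty$ shows that no rule guarantees less than $r^+(1)$. The theorem follows from (10). ∎

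## 7 Discussion

We separated the revenue lost to limited information from the revenue lost to fairness. Under concavity and common support, the peaks do not in general determine the optimal fair prices, but exact peaks always secure three quarters of their revenue. Under MHR valuations, they secure a $1/\Gamma\approx0.46$ fraction, even though fairness itself can be arbitrarily costly.

Some finer questions remain. Area-FFP is optimal in the worst case over peak revenues, and we do not claim that it is optimal for each fixed vector of them. Theorem 9 uses a large, specially built metric, so the best MHR guarantee on a given metric is open. We have also not analyzed the running time of Envelope-FFP, or treated errors in the monopoly prices themselves.
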